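# Estimating the Distance to Convexity from Gaussian Samples without Computing the Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to estimate, from random examples in $n$-dimensional Gaussian space, how well the labels can be fitted by a convex function. The known sample-efficient convexity testers first compute a nearly best convex fit, which takes time at least exponential in $n$. We show that this step can be skipped. We prove a dimension-free error bound: the squared distance from a function to the convex functions with gradients in a given convex set is at most the mean squared violation of the pointwise gradient and Hessian constraints. Stochastic gradient descent on a penalized polynomial regression therefore finds the optimal value. This gives a tolerant convexity tester for $L$-Lipschitz functions that separates distance $\varepsilon_1$ from distance $\varepsilon_2$ in time $n^{\tilde O(L^2/(\varepsilon_2^2-\varepsilon_1^2))}$, which is polynomial for every fixed accuracy. It also gives a sample-based convexity tester for sets with running time $2^{\tilde O(\sqrt n/\varepsilon^2)}$. For small constant $\varepsilon$, this matches the known sample lower bound up to logarithmic factors in the exponent.

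## 1 INTRODUCTION

Convexity is a common shape constraint in regression and classification, and before imposing it one would like to know how much accuracy it costs. Let $\gamma=N(0,I_n)$. Given independent copies of a labeled example $(x,y)$ with $x\sim\gamma$, we want to estimate

$$\mathrm{OPT}=\inf_{g\in\mathcal G}\ \mathbb E\,\ell(g(x),y),\tag{1}$$

where $\ell$ is a convex loss and $\mathcal G$ is a class of convex functions. If $y=f(x)$ and $\ell$ is the squared loss, then OPT is the squared distance from $f$ to convexity. Estimating it is the tolerant convexity testing problem.

Fitting a convex Lipschitz function to the sample does not help in high dimension. With high probability, $2^{cn}$ Gaussian points $x_i$ with arbitrary labels $y_i\in[0,1]$ are interpolated by the convex 1-Lipschitz function $\max_i\{y_i+\langle x_i/|x_i|,x-x_i\rangle\}$, for a small constant $c$. The existing testers [5, 11] instead learn a low-degree polynomial and then find a nearly closest convex hypothesis. The first step is fast, but the second takes at least exponential time.

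In this paper we propose Hessian-penalized stochastic gradient descent (HP-SGD), which never forms a convex hypothesis. It fits a polynomial while penalizing the negative eigenvalues of its Hessian at the sampled points. Such a penalty is effectively blind outside a thin spherical shell, so it is not obvious that it enforces a global constraint. Lemma 2 shows that it does, with a constant independent of $n$. We obtain the following running times, where $\tilde O$ hides logarithmic factors.

| Problem, from random examples | Previous time | HP-SGD |
|---|---|---|
| Tolerant convexity testing of 1-Lipschitz functions | $\exp(\tilde O(n/(\varepsilon_2-\varepsilon_1)^2))$ [11] | $n^{\tilde O(1/(\varepsilon_2^2-\varepsilon_1^2))}$ |
| Convexity testing of sets | search over a cover of all convex sets [5] | $2^{\tilde O(\sqrt n/\varepsilon^2)}$ |

For arbitrary labels and 1-Lipschitz losses, HP-SGD also estimates the optimal risk of convex $L$-Lipschitz regression in time $n^{\tilde O(L^2/\varepsilon^2)}$. The power of $L/\varepsilon$ in this exponent cannot be reduced.

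## 2 RELATED WORK

The closest work is that of Ferreira Pinto, Marcussen, Mossel and Nadimpalli [11]. They properly learn a nearly best convex approximation of a 1-Lipschitz function from $n^{O(1/\varepsilon^2)}$ samples, and they derive a tolerant tester from this learner. The running time is $\exp(\tilde O(n/\varepsilon^2))$; see also the discussion in [14].

For sets, Klivans, O'Donnell and Servedio [12] give an improper learner with running time $n^{O(\sqrt n/\varepsilon^2)}$. Chen, Freilich, Servedio and Sun [5] turn it into a tester with the same sample complexity by searching a finite cover of the convex sets. They also prove that $2^{\Omega(\sqrt n)}$ samples are necessary for some constant $\varepsilon$. To our knowledge, no sample-based tester with running time $2^{o(n)}$ has been published. Lower bounds for the membership-query model, which we do not study, appear in [4].

Similar gaps between samples and time have been closed for monotone Boolean functions by Lange and Vasilyan [15], and for Lipschitz functions by Lange, Marcussen and Vasilyan [14]. Both construct a proper hypothesis. We only need to prove that one exists near our polynomial.

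The use of a penalty in place of projections in SGD was analyzed by Mahdavi et al. [16] and by Chen, Yang, Lin, Zhang and Chang [3], who treat a semidefinite constraint through its smallest eigenvalue. The lower bound in Lemma 3 uses their argument that an error bound and a Lipschitz objective make a penalty sufficient. Here the constraint is imposed at every point of $\mathbb R^n$, and the main task is to prove the error bound.

A first-order bound of this kind, for monotonicity on the cube, is the directed Poincaré inequality of Ferreira Pinto [10]. Our proof uses a two-target version of the moment measures of Cordero-Erausquin and Klartag [8], together with the integration by parts by which Fathi [9] obtains Stein kernels from them. It also uses transport estimates from [1, 6, 13, 18], which we reprove in the form we need.

## 3 HESSIAN-PENALIZED SGD ALGORITHM

We first prove the error bound, then analyze the algorithm, and finally specialize it to tolerant testing.

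### 3.1 SETUP AND BACKGROUND

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$, and $\|\cdot\|_\mu$ refers to $L^2(\mu)$. A symmetric matrix splits as $A=A_+-A_-$ with $A_\pm\succeq0$ and $A_+A_-=0$. Thus $|A_-|$ is its distance to the positive semidefinite cone.

For a closed convex set $S\subseteq\mathbb R^n$, let $\mathcal C_S$ be the set of convex functions $g:\mathbb R^n\to\mathbb R$ in $L^2(\gamma)$ whose subgradients all lie in $S$. The subgradient condition is equivalent to

$$g(x+u)-g(x)\le\sup_{z\in S}\langle z,u\rangle\quad\text{for all }x,u.\tag{2}$$

Convex functions that converge almost everywhere to a finite limit converge locally uniformly. Hence $\mathcal C_S$ is a closed convex subset of $L^2(\gamma)$. In Eq. (1) we take $\mathcal G=\{g\in\mathcal C_S:\|g\|\le B\}$, and we make three assumptions.

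- **A1.** The set $S$ is closed, convex and contains $0$.
- **A2.** The loss $\ell(t,y)$ is convex in $t$, $|\ell(0,y)|\le1+y^2$, and its subgradients in $t$ have magnitude at most $2(1+|t|+|y|)$.
- **A3.** $x\sim\gamma$, $B\ge1$ and $\mathbb E y^4\le B^4$.

**Remarks** Taking $S=\mathbb R^n$ gives all convex functions. A centered ball gives the convex Lipschitz functions, and its intersection with the nonnegative orthant gives the nondecreasing ones among them. A2 covers the squared and absolute losses. We count real arithmetic operations. We charge $\mathrm{poly}(n)$ for an $n\times n$ eigendecomposition, for the Euclidean projection $\Pi_S$, and for a value or subgradient of $\ell$.

For a $C^2$ function $f$, define the pointwise and mean violations

$$v(f,x)=\operatorname{dist}(\nabla f(x),S)^2+|(\nabla^2f(x))_-|^2,\qquad \mathcal V(f)=\mathbb E\,v(f,x).$$

The error bound rests on the following construction, which is proved in the Supplemental Materials. Let $h$ be smooth and compactly supported, with $\mathbb Eh=0$. Let $\Omega$ be an open ball of radius $r$, centered at $0$, that contains the support of $h$. For small $s>0$ put

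$$\nu_0=\gamma(\cdot\mid\Omega),\qquad\nu_1=(1+sh)\nu_0,\qquad\beta=1+s\sup|h|.$$

Write $e^{-W_i}$ for the density of $\nu_i$ on $\Omega$. Then $\nabla^2W_0=I$, and $\nabla^2W_1\succeq\kappa I$ for some $\kappa\in(0,1]$ that tends to $1$ as $s\to0$. Moreover,

$$\mathrm{KL}:=\int\ln(1+sh)\,d\nu_1=\frac{s^2\|h\|^2}{2\gamma(\Omega)}+O(s^3).\tag{3}$$

**Lemma 1.** *Let $S$ be compact and convex, let $\eta\in(0,1)$, and put $\Theta(q)=\operatorname{dist}(q,S)^2/(2\sqrt\eta)$. There are convex $r$-Lipschitz functions $\psi_0,\psi_1\in C^2(\mathbb R^n)$ and a probability measure $\mu=e^{-V(q)}dq$ with*

$$\eta V=\psi_0-\psi_1+\Theta+\mathrm{const}\tag{4}$$

*such that the maps $T_t=(1-t)\nabla\psi_0+t\nabla\psi_1$ and their Jacobians $A_t$ satisfy the following for $t\in[0,1]$.*

1. *$T_0$ and $T_1$ push $\mu$ forward to $\nu_0$ and $\nu_1$, respectively.*
2. *$\|T_1-T_0\|_\mu^2\le2\,\mathrm{KL}$.*
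3. *$\kappa\|A_t\|_\mu^2\le\|\nabla V\|_\mu^2$.*
4. *The image of $\mu$ under $T_t$ is at most $\beta\nu_0$.*

**Lemma 2 (error bound).** *Under A1, every $C^2$ function $f$ with $f,|\nabla f|,|\nabla^2f|\in L^2(\gamma)$ satisfies*

$$\min_{g\in\mathcal C_S}\|f-g\|^2\le\mathcal V(f).$$

*Proof.* We may assume that $S$ is compact. Otherwise, intersect it with growing centered balls and apply dominated convergence to $\mathcal V(f)$.

For mean-zero $h\in L^2(\gamma)$, let $\sigma(h)=\sup_{g\in\mathcal C_S}\langle h,g\rangle$. By the Gaussian Poincaré inequality, the functions in $\mathcal C_S$ have uniformly bounded variance. So $\sigma$ is finite and Lipschitz. We will show that

$$\langle h,f\rangle\le\sigma(h)+\|h\|\sqrt{\mathcal V(f)}.\tag{5}$$

To see that this suffices, let $g_*$ be the projection of $f$ onto $\mathcal C_S$ and take $h=f-g_*$. This $h$ has mean zero, because $\mathcal C_S$ is invariant under adding constants. It also satisfies $\sigma(h)=\langle h,g_*\rangle$. Then (5) reads $\|h\|^2\le\|h\|\sqrt{\mathcal V(f)}$, which is the lemma.

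By density, it is enough to prove (5) for smooth, compactly supported $h$ of mean zero. Apply Lemma 1. Differentiating (4) gives

$$T_1-T_0=\nabla\Theta-\eta\nabla V,\qquad\nabla\Theta(q)=(q-\Pi_Sq)/\sqrt\eta.\tag{6}$$

The density $e^{-V}$ has Gaussian tails, and $\nabla V$ grows at most linearly. Therefore

$$\int\langle\xi,\nabla V\rangle\,d\mu=\int\operatorname{div}\xi\,d\mu\tag{7}$$

for every locally Lipschitz field $\xi$ of at most linear growth whose divergence is $\mu$-integrable.

*Step 1: the size of the two terms in (6).* Put $a=\eta\|\nabla V\|_\mu$ and $b=\|\nabla\Theta\|_\mu$. The field $\nabla\Theta$ is $\eta^{-1/2}$-Lipschitz, so (7) gives $\int\langle\nabla\Theta,\nabla V\rangle d\mu\le n/\sqrt\eta$. Squaring (6) and using part 2 of Lemma 1, we get

$$a^2+b^2\le2\,\mathrm{KL}+2n\sqrt\eta.\tag{8}$$

*Step 2: comparison with $\sigma(h)$.* The function $g(x)=\max_{z\in S}\{\langle z,x\rangle-\psi_0(z)\}$ belongs to $\mathcal C_S$. By the convexity of $\psi_0$,

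$$g(T_0(q))\le\langle q,T_0(q)\rangle-\psi_0(q).$$

Choosing $z=\Pi_Sq$ in the definition of $g$ gives

$$g(T_1(q))\ge\langle q,T_1(q)\rangle-\psi_0(q)-2r|q-\Pi_Sq|.$$

Subtracting and integrating,

$$\int\langle q,T_1-T_0\rangle\,d\mu\le\int g\,d(\nu_1-\nu_0)+2r\sqrt\eta\,b\le\frac{s\,\sigma(h)}{\gamma(\Omega)}+2r\sqrt\eta\,b.$$

By (7), $\int\langle q,\nabla V\rangle d\mu=n$. Hence (6) yields

$$\int\langle q,\nabla\Theta\rangle\,d\mu\le\frac{s\,\sigma(h)}{\gamma(\Omega)}+2r\sqrt\eta\,b+\eta n.\tag{9}$$

*Step 3: moving $f$ from $\nu_0$ to $\nu_1$.* We use (6), and then (7) with $\xi=\nabla f\circ T_t$. This field is bounded, and its divergence is integrable by part 3 of Lemma 1. We obtain

$$\begin{aligned}\frac{s\langle h,f\rangle}{\gamma(\Omega)}&=\int_0^1\!\!\int\langle\nabla f(T_t),T_1-T_0\rangle\,d\mu\,dt\\&=\int_0^1\!\!\int\Big[\langle\nabla f(T_t),\nabla\Theta\rangle-\eta\operatorname{tr}\big(\nabla^2f(T_t)A_t\big)\Big]d\mu\,dt.\end{aligned}$$

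The vector $\nabla\Theta(q)$ is an outer normal of $S$ at $\Pi_Sq$. So for every $z\in\mathbb R^n$,

$$\langle\Pi_Sz,\nabla\Theta(q)\rangle\le\langle\Pi_Sq,\nabla\Theta(q)\rangle\le\langle q,\nabla\Theta(q)\rangle,$$

and hence $\langle z,\nabla\Theta\rangle\le\langle q,\nabla\Theta\rangle+\operatorname{dist}(z,S)|\nabla\Theta|$. Since $A_t\succeq0$, we also have $-\operatorname{tr}(MA_t)\le|M_-||A_t|$ for symmetric $M$. The bracket is therefore at most

$$\langle q,\nabla\Theta\rangle+\sqrt{v(f,T_t)}\,\sqrt{|\nabla\Theta|^2+\eta^2|A_t|^2}.$$

By Cauchy–Schwarz and parts 3 and 4 of Lemma 1,

$$\frac{s\langle h,f\rangle}{\gamma(\Omega)}\le\int\langle q,\nabla\Theta\rangle\,d\mu+\sqrt{\frac{\beta\,\mathcal V(f)}{\gamma(\Omega)}\cdot\frac{a^2+b^2}{\kappa}}.$$

Insert (8) and (9), and let $\eta\to0$ with $s$ fixed. This gives

$$\langle h,f\rangle\le\sigma(h)+\frac1s\sqrt{\frac{2\beta\,\gamma(\Omega)\,\mathrm{KL}\;\mathcal V(f)}{\kappa}}.$$

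Letting $s\to0$ and using (3) proves (5). ∎

The constant in Lemma 2 cannot be improved in general: equality holds when $S=\{0\}$ and $f$ is linear.

### 3.2 MAIN ALGORITHM

We recall some Hermite analysis [20]. Let $u_j$ be the degree-$j$ Hermite component of $u$. Then

$$\|\nabla u\|^2=\sum_j j\|u_j\|^2,\qquad\|\nabla^2u\|^2=\sum_j j(j-1)\|u_j\|^2.$$

For $\theta\in(0,1]$, let $x'=x\cos\theta+z\sin\theta$, where $z\sim\gamma$ is independent of $(x,y)$. Define $U_\theta u(x)=\mathbb E_z u(x')$. The function $U_\theta u$ is smooth and equals $\sum_j(\cos\theta)^ju_j$. By (2) and $0\in S$, the operator $U_\theta$ maps $\mathcal G$ into itself. Put

$$\mathcal R(u)=\mathbb E\,\ell(u(x),y),\qquad\mathrm{OPT}_\theta=\inf_{g\in\mathcal G}\mathcal R(U_\theta g)\ge\mathrm{OPT}.$$

Given $\theta,\delta\in(0,1]$, set

$$k=\Big\lceil\frac8{\theta^2}\ln\frac{6B}{\theta\delta}\Big\rceil,\qquad\lambda=\frac{9B^2}\delta.$$

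Let $H_1,\dots,H_N$ be the orthonormal Hermite polynomials of degree at most $k$, so that $N\le(n+1)^k$. For $w\in\mathbb R^N$, write $p_w=\sum_iw_iH_i$. The penalized objective is

$$F(w)=\mathbb E\,\phi(w;x,y),\qquad\phi(w;x,y)=\ell(p_w(x),y)+\lambda\,v(p_w,x).$$

It is convex in $w$. The gradient of the penalty needs one eigendecomposition, because

$$\partial_{w_i}v(p_w,\cdot)=2\langle\nabla p_w-\Pi_S\nabla p_w,\nabla H_i\rangle-2\operatorname{tr}\big((\nabla^2p_w)_-\nabla^2H_i\big).$$

> **Algorithm 1** Hessian-penalized SGD (HP-SGD)
>
> 1. **Input:** $S,\ell,B,\theta,\delta$.
> 2. **Initialization:** $Q=3^kN(1+k^2)$, $G=3\lambda B^2Q$, $m=\lceil(20BG/\delta)^2\rceil$ and $w^1=0$.
> 3. For $j=1,\dots,m$, draw a fresh example and compute a subgradient $\zeta^j$ of $\phi(\cdot\,;x,y)$ at $w^j$. Let $w^{j+1}$ be $w^j-\frac{B}{G\sqrt m}\zeta^j$, rescaled to norm $B$ if it is longer.
> 4. Set $\bar w=\frac1m\sum_{j=1}^mw^j$.
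> 5. **Output:** the average $\widehat F$ of $\phi(\bar w;x,y)$ over $m$ fresh examples.

The next lemma relates the penalized problem to Eq. (1).

**Lemma 3.** *Under A1–A3,*

$$\mathrm{OPT}-\delta\le\min_{|w|\le B}F(w)\le\mathrm{OPT}_\theta+\delta.$$

*Proof.* Integrating A2 along a segment and applying Cauchy–Schwarz shows that $\mathcal R$ is $6B$-Lipschitz on $\{u:\|u\|\le B\}$.

Let $|w|\le B$, and let $g$ be the projection of $p_w$ onto $\mathcal C_S$. Since $0\in\mathcal C_S$, we have $\|g\|\le B$, so $g\in\mathcal G$. Lemma 2 and the arithmetic–geometric mean inequality give

$$\mathrm{OPT}\le\mathcal R(p_w)+6B\sqrt{\mathcal V(p_w)}\le\mathcal R(p_w)+\lambda\mathcal V(p_w)+\delta=F(w)+\delta.$$

For the upper bound, take any $g\in\mathcal G$. Write $U_\theta g=p_w+e$, where $p_w$ is the part of degree at most $k$. Then $|w|\le B$. Since $\cos^2\theta\le\exp(-\theta^2)$,

$$\begin{aligned}\|e\|^2+\|\nabla e\|^2+\|\nabla^2e\|^2&\le B^2\max_{j>k}\,2j^2\exp(-\theta^2j)\\&\le5B^2\theta^{-4}\exp(-\theta^2k/2)\le\Big(\frac{\delta}{12B}\Big)^2.\end{aligned}$$

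The gradient of $U_\theta g$ lies in $S$, and its Hessian is positive semidefinite. Hence $\mathcal V(p_w)\le\|\nabla e\|^2+\|\nabla^2e\|^2$. It follows that $F(w)\le\mathcal R(U_\theta g)+\delta/2+\delta/16$. ∎

**Theorem 1.** *Under A1–A3, Algorithm 1 uses $(2n)^{O(k)}$ examples and time. With probability at least $0.9$,*

$$\mathrm{OPT}-2\delta\le\widehat F\le\mathrm{OPT}_\theta+3\delta.$$

*Proof.* Define $\Xi\ge1$ by $\Xi^2=\sum_i(H_i^2+|\nabla H_i|^2+|\nabla^2H_i|^2)$. Then $\mathbb E\,\Xi^2\le N(1+k^2)$. Hypercontractivity [20] gives $\|P^2\|\le3^k\|P\|^2$ for every polynomial $P$ of degree at most $k$. By the triangle inequality, $\|\Xi^2\|\le Q$.

For $|w|\le B$, A1 and A2 imply

$$|\phi|\le1+y^2+2(1+B\Xi+|y|)B\Xi+\lambda B^2\Xi^2,$$

$$|\partial_w\phi|\le2(1+B\Xi+|y|)\Xi+2\lambda B\,\Xi^2.$$

By A3 and $\lambda\ge9$, both quantities have second moment at most $G^2$.

The standard guarantee for averaged projected SGD [19], on a ball of radius $B$ with this moment bound, is

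$$\mathbb EF(\bar w)-\min_{|w|\le B}F(w)\le BG/\sqrt m\le\delta/20.$$

By Markov's inequality, the optimization error is at most $\delta$ with probability at least $0.95$. By Chebyshev's inequality, $|\widehat F-F(\bar w)|\le\delta$ with probability at least $0.99$. Lemma 3 now gives the claimed interval.

Finally, $B/\delta\le\exp(k)$. So both $m$ and the cost of an iteration are $(2n)^{O(k)}$. ∎

To compare $\mathrm{OPT}_\theta$ with OPT, we use the Maurey–Pisier rotation argument [21].

**Lemma 4.** *If $u$ is $L$-Lipschitz, then for all real $t$,*

$$\mathbb E(u(x')-u(x))^2\le\theta^2L^2,\qquad\mathbb E\exp\big(t(u(x')-u(x))\big)\le\exp(t^2\theta^2L^2/2).$$

*Proof.* By mollification we may assume that $u$ is smooth. Let $x_\omega=x\cos\omega+z\sin\omega$. Then $u(x')-u(x)$ is the average of $\theta\langle\nabla u(x_\omega),\dot x_\omega\rangle$ over $\omega\in[0,\theta]$. For each $\omega$, the vectors $x_\omega$ and $\dot x_\omega$ are independent standard Gaussians. Both bounds follow from Jensen's inequality. ∎

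**Theorem 2.** *Assume A1–A3. Suppose that $S$ lies in the centered ball of radius $L$ and that $\ell$ is 1-Lipschitz in its first argument. For $0<\varepsilon\le\min(1,L)$, HP-SGD estimates OPT to within $\varepsilon$, with probability at least $0.9$, in time*

$$(2n)^{O\left((L/\varepsilon)^2\ln(2(B+L)/\varepsilon)\right)}.$$

*Proof.* Lemma 4 and Jensen's inequality give $\|U_\theta g-g\|\le\theta L$ for $g\in\mathcal G$. Hence $\mathrm{OPT}_\theta\le\mathrm{OPT}+\theta L$. Apply Theorem 1 with $\theta=\varepsilon/(2L)$ and $\delta=\varepsilon/6$. ∎

**Remark** Theorem 2 makes no smoothness or realizability assumption on the labels. For the absolute loss, the constraint $\|g\|\le B$ is inactive once $B\ge L+2\mathbb E|y|$. Indeed, any $g\in\mathcal C_S$ with $\mathcal R(g)\le\mathcal R(0)$ has $|\mathbb Eg|\le2\mathbb E|y|$ and variance at most $L^2$.

### 3.3 A TOLERANT TESTER

For the squared loss and a Lipschitz target, the smoothing error is quadratic in $\theta$. This leads to the following result.

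**Theorem 3.** *Assume A1. Let $f$ be an unknown $L$-Lipschitz function, and let $0<\alpha\le L^2$. From examples $(x,f(x))$ with $x\sim\gamma$, one can estimate $\min_{g\in\mathcal C_S}\|f-g\|^2$ with error less than $\alpha/2$, with probability at least $2/3$, in time*

$$(2n)^{O\left((L^2/\alpha)\ln(2L^2/\alpha)\right)}.$$

*In particular, for $0\le\varepsilon_1<\varepsilon_2\le L$, the choice $\alpha=\varepsilon_2^2-\varepsilon_1^2$ distinguishes distance at most $\varepsilon_1$ from distance at least $\varepsilon_2$.*

*Proof.* Rescale $f$ and $S$ so that $L=1$. Draw one example and subtract its label from all later labels. This does not change the distance to $\mathcal C_S$.

By the Poincaré and Chebyshev inequalities, the shifted function satisfies $|\mathbb Ef|\le5$ with probability at least $0.96$. Gaussian concentration gives $\mathbb E(f-\mathbb Ef)^4\le16$. On this event, A3 holds with $B=7$. The projection of $f$ onto $\mathcal C_S$ has norm at most $\|f\|\le7$. So, for the squared loss, OPT is exactly the quantity to be estimated.

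Let $D=I-U_\theta$. This operator is self-adjoint and satisfies $0\preceq D^2\preceq D$. For every $g\in L^2(\gamma)$,

$$\begin{aligned}\|f-U_\theta g\|^2-\|f-g\|^2&=2\langle f-g,Dg\rangle+\langle g,D^2g\rangle\\&\le2\langle f,Dg\rangle-\langle g,Dg\rangle\le\langle f,Df\rangle.\end{aligned}$$

Moreover, $\langle f,Df\rangle\le(1-\cos\theta)\|\nabla f\|^2\le\theta^2/2$. Thus $\mathrm{OPT}_\theta\le\mathrm{OPT}+\theta^2/2$.

Theorem 1 with $\theta=\sqrt\alpha/2$ and $\delta=\alpha/10$ gives error at most $\alpha/8+3\alpha/10<\alpha/2$. The tester accepts if the estimate is at most $(\varepsilon_1^2+\varepsilon_2^2)/2$. ∎

**Remark** The theorem covers the distance to all convex functions and the distance to the convex $L$-Lipschitz functions. Since $\varepsilon_2^2-\varepsilon_1^2\ge(\varepsilon_2-\varepsilon_1)^2$, the exponent of our running time exceeds the exponent of the sample bound in [11] by at most a logarithmic factor. When $\varepsilon_2=\Omega(L)$, our exponent is $\tilde O(L/(\varepsilon_2-\varepsilon_1))$, which also improves on that sample bound.

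## 4 TESTING CONVEX SETS VIA HP-SGD

We now take labels $y\in\{0,1\}$, with $x\sim\gamma$ as before. Define

$$\mathrm{opt}=\inf_{C\text{ convex}}\Pr[\mathbf 1_C(x)\ne y].$$

Let $\mathrm{opt}^+$ be the same infimum restricted to convex sets with $\Pr[y=1,\ x\notin C]=0$. If $y=\mathbf 1_K(x)$ for a measurable set $K$, then opt is the distance from $K$ to convexity. Both quantities vanish when $K$ is convex.

We use Ball's theorem [2] that every convex set has Gaussian surface area at most $4n^{1/4}$. Applied to the parallel sets of a nonempty convex set $C$, together with the coarea formula, it gives

$$\gamma\big(\{x\notin C:\operatorname{dist}(x,C)\le t\}\big)\le4n^{1/4}t.\tag{10}$$

**Theorem 4.** *For $\varepsilon\in(0,1)$, HP-SGD computes in time $2^{\tilde O(\sqrt n/\varepsilon^2)}$ a number $\widehat F$ such that, with probability at least $0.9$,*

$$\mathrm{opt}-\varepsilon\le\widehat F\le\mathrm{opt}^++\varepsilon.$$

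*Consequently, convex sets can be distinguished from sets that are $\varepsilon$-far from convex in time $2^{\tilde O(\sqrt n/\varepsilon^2)}$, using only random examples.*

*Proof.* Take $S=\mathbb R^n$ and $\ell(t,y)=y\,t_++(1-y)(1-t)_+$. Set

$$\tau=\frac{\varepsilon}{48n^{1/4}},\qquad\theta=\frac{\tau}{\sqrt{2\ln(8/\varepsilon)}},\qquad B=\frac{3\sqrt{n/\varepsilon}}{\tau},\qquad\delta=\frac\varepsilon6.$$

Then A1–A3 hold and $k=\tilde O(\sqrt n/\varepsilon^2)$. By Theorem 1, it suffices to prove that $\mathrm{opt}\le\mathrm{OPT}$ and $\mathrm{OPT}_\theta\le\mathrm{opt}^++\varepsilon/2$.

For the first inequality, take $g\in\mathcal G$ and a threshold $u$ uniform on $[0,1]$. The convex set $\{g\le u\}$ misclassifies a fixed example $(x,y)$ with probability at most $\ell(g(x),y)$. Averaging over examples gives $\mathrm{opt}\le\mathcal R(g)$.

For the second, let $C$ be convex with $\Pr[y=1,\ x\notin C]=0$. If $\gamma(C)\le\varepsilon/2$, then the constant $g=1$ has $\mathcal R(U_\theta g)\le\varepsilon/2$, and we are done. Otherwise, by Markov's inequality, $C$ contains a point of norm at most $\sqrt{2n/\varepsilon}$. Put

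$$d(x)=\operatorname{dist}(x,C),\qquad g=(d/\tau-1)_+,\qquad\Delta=|d(x')-d(x)|/\tau.$$

The function $g$ is convex and $\|g\|\le\|d\|/\tau\le B$, so $g\in\mathcal G$. By Jensen's inequality, $\mathcal R(U_\theta g)\le\mathbb E\,\ell(g(x'),y)$. We bound this loss in three cases.

- If $y=1$, then almost surely $d(x)=0$, and the loss is at most $(\Delta-1)_+$.
- If $y=0$ and $d(x)\ge3\tau$, the loss is at most $(2-d(x')/\tau)_+\le(\Delta-1)_+$.
- If $y=0$ and $d(x)<3\tau$, the loss is at most $1$.

Together with (10), this gives

$$\mathcal R(U_\theta g)\le\Pr[y=0,\ x\in C]+12n^{1/4}\tau+\mathbb E(\Delta-1)_+.$$

The middle term equals $\varepsilon/4$. For the last term, let $t=\tau^2/\theta^2=2\ln(8/\varepsilon)\ge1$. Lemma 4, applied to $\pm d/\tau$, gives

$$\mathbb E(\Delta-1)_+\le\mathbb E\exp(t(\Delta-1))\le2\exp(-t/2)=\varepsilon/4.$$

Taking the infimum over $C$ proves the second inequality.

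To test convexity, run the algorithm with accuracy $\varepsilon/3$ and accept if $\widehat F\le\varepsilon/2$. ∎

**Remark** For a small constant $\varepsilon$, every sample-based convexity tester needs $2^{\Omega(\sqrt n)}$ examples [5]. Theorem 4 therefore determines the time complexity at that accuracy: it is $2^{\tilde\Theta(\sqrt n)}$.

The same lower bound applies to Theorem 2. The loss above is 1-Lipschitz, and the function $g$ is $L$-Lipschitz with $L=1/\tau=\Theta(n^{1/4})$. So the inequalities $\mathrm{opt}\le\mathrm{OPT}\le\mathrm{opt}^++\varepsilon/2$ remain valid when $S$ is the ball of radius $L$. Any estimator of OPT to a small constant accuracy is then a tester, and needs $2^{\Omega(L^2)}$ examples. Hence $(L/\varepsilon)^2$ in Theorem 2 cannot be replaced by $(L/\varepsilon)^{2-c}$ for any $c>0$.

## 5 CONCLUSIONS

A dimension-free error bound lets a local penalty on gradients and Hessians replace the projection onto convex functions when only the optimal value is needed. As a result, tolerant convexity testing of Lipschitz functions takes polynomial time for every fixed accuracy, and sample-based convexity testing of sets takes time $2^{\tilde\Theta(\sqrt n)}$.

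The method has three limitations. It does not output a convex hypothesis. Its exponent contains a logarithmic factor that may be unnecessary. For sets, it tolerates points deleted from a convex set, but it does not give an additive estimate of the two-sided distance opt.

## SUPPLEMENTAL MATERIALS

We use two published facts. Let $\mu$ be a probability measure with a positive, locally Lipschitz density on $\mathbb R^n$. Let $\nu$ be a probability measure on the open ball $\Omega$ whose density is smooth and positive on $\overline\Omega$.

- **Existence and uniqueness** (the Brenier–McCann theorem [17]). There is a convex function $\psi$ whose gradient pushes $\mu$ forward to $\nu$. This gradient is unique almost everywhere.
- **Regularity** (Caffarelli's theory, in the form of [7, Theorem 1]). The map $\nabla\psi$ is a $C^1$ diffeomorphism from $\mathbb R^n$ onto $\Omega$. For $n=1$ this is elementary.

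The next lemma is a standard transport comparison [6, 13].

**Lemma 5.** *Let $\nu=e^{-W}dx$ on $\Omega$ with $\nabla^2W\succeq\kappa I$. Let $T=\nabla\psi$ be as above, with Jacobian $A$. Let $T':\mathbb R^n\to\Omega$ be a $C^1$ map with symmetric positive definite Jacobian $A'$. If*

$$J=[W(T')-\ln\det A']-[W(T)-\ln\det A]$$

*is $\mu$-integrable, then $\frac\kappa2\|T'-T\|_\mu^2\le\int J\,d\mu$.*

*Proof.* Let $\xi(x)=T'(T^{-1}(x))-x$, which is a bounded $C^1$ field on $\Omega$. The matrix $A'A^{-1}$ has positive eigenvalues, so $\ln\det(A'A^{-1})\le\operatorname{tr}(A'A^{-1})-n$. Combining this with the strong convexity of $W$ gives

$$J\circ T^{-1}\ge\tfrac\kappa2|\xi|^2+\langle\nabla W,\xi\rangle-\operatorname{div}\xi.$$

Multiply by the cutoff $\chi_j(x)=\min\{1,(j(r-|x|)-1)_+\}$ and integrate against $\nu$. After integration by parts, the last two terms contribute $\int\langle\nabla\chi_j,\xi\rangle d\nu$.

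On the shell $r-2/j<|x|<r-1/j$ we have $\nabla\chi_j=-jx/|x|$, and $\nabla\chi_j=0$ almost everywhere else. Since $x+\xi(x)\in\Omega$, we have $\langle x/|x|,\xi\rangle\le2/j$ on the shell. The contribution is therefore at least $-2\nu(\text{shell})$, which tends to zero. Letting $j\to\infty$ proves the lemma. ∎

### Proof of Lemma 1

*Construction and part 1.* Let $\mathcal L$ be the set of $2r$-Lipschitz functions on $\mathbb R^n$ that vanish at $0$. It is convex, and it is compact under locally uniform convergence.

For $u\in\mathcal L$, let $\mu_u$ be the probability measure with density proportional to $\exp(-(u+\Theta)/\eta)$. It is well defined because $\Theta$ grows quadratically. Let $\psi_i^u$ be the convex potential that transports $\mu_u$ to $\nu_i$, normalized by $\psi_i^u(0)=0$. Each potential is $r$-Lipschitz, so $u\mapsto\psi_0^u-\psi_1^u$ maps $\mathcal L$ into itself.

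This map is continuous. If $u_j\to u$, then $\mu_{u_j}\to\mu_u$ in total variation by dominated convergence. Every subsequence of $\psi_i^{u_j}$ has a further subsequence that converges locally uniformly to a convex function $\psi$. Along it, the gradients converge almost everywhere. Hence $\nabla\psi$ pushes $\mu_u$ forward to $\nu_i$, and uniqueness gives $\psi=\psi_i^u$.

The Schauder–Tychonoff theorem now provides a fixed point. This gives (4) and part 1. By regularity, the potentials are $C^2$ with positive definite Hessians, and the change of variables formula reads

$$V=W_i(T_i)-\ln\det A_i,\qquad i=0,1.\tag{11}$$

*Part 2.* Apply Lemma 5 with $W=W_0$, $T=T_0$, $T'=T_1$ and convexity constant $1$. By (11),

$$J=W_0(T_1)-W_1(T_1)=\ln(1+sh(T_1)).$$

This function is bounded, and its $\mu$-integral is $\mathrm{KL}$.

*Part 3.* This is Kolesnikov's estimate [13]. Fix $i\in\{0,1\}$ and a unit vector $u$. Apply Lemma 5 with $W=W_i$, $T=T_i$ and $T'=T_i(\cdot\pm\omega u)$, where $\omega>0$. By (11), $J=V(\cdot\pm\omega u)-V$, which is integrable. Adding the two inequalities and translating one of the integrals gives

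$$\frac\kappa2\sum_{\pm}\|T_i(\cdot\pm\omega u)-T_i\|_\mu^2\le\int\big(V(q+\omega u)-V(q)\big)\big(e^{-V(q)}-e^{-V(q+\omega u)}\big)\,dq.$$

Divide by $\omega^2$ and let $\omega\to0$. We use Fatou's lemma on the left. On the right we use dominated convergence, which applies because $\nabla V$ grows at most linearly and $e^{-V}$ has Gaussian tails. This yields

$$\kappa\|A_iu\|_\mu^2\le\|\partial_uV\|_\mu^2.$$

Summing over an orthonormal basis proves the claim for $t\in\{0,1\}$. The triangle inequality extends it to all $t\in[0,1]$.

*Part 4.* We use the interpolation argument of [1, 18]. The map $T_t$ takes values in $\Omega$. It is injective, because it is the gradient of a strictly convex function. The image of $\mu$ has density $e^{-V(q)}/\det A_t(q)$ at the point $T_t(q)$. By the concavity of $\ln\det$, Eq. (11) and the convexity of $W_0$,

$$\frac{e^{-V}}{\det A_t}\le e^{-(1-t)W_0(T_0)-tW_1(T_1)}\le\beta\,e^{-(1-t)W_0(T_0)-tW_0(T_1)}\le\beta\,e^{-W_0(T_t)}.$$

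So the image of $\mu$ is at most $\beta\nu_0$. ∎
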